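# Hardness of Nonnegative Few-View Dual-Energy CT with Unmatched Views, with Application to Extended Primal-Dual Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove limits on the convergence theory of reconstruction algorithms for dual-energy computed tomography (CT). We fix two nondegenerate polychromatic spectra and a parallel-beam scan with at least three views, two of them at least $60^\circ$ apart, and with detector pitch strictly between $1/\sqrt2$ and $1$ pixel. The two basis images are nonnegative, and the pixel grid grows. If the spectra share all views and the ray-wise Jacobian is nonsingular, noise-free data can be fitted in polynomial time. We show that if even one view is used by only one spectrum, then reaching a certain constant relative $\ell_1$ residual is NP-hard, even from an accurate initial image. Under a mild further condition on that view, grids of side polynomial in $k$ carry uniquely solvable instances with error-bound exponent at most $2^{-k}$. On these instances all six extended primal-dual schemes of Gao, Pan and Chen, run without regularization and under the usual step bound, can need order $t^{2-2^{k+1}}$ iterations to halve an initial error $t$. We also construct data for which the schemes are trapped arbitrarily close to a unique solution, so no convergence radius independent of the data exists.

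**Key words.** spectral CT, geometric inconsistency, NP-hardness, error bound, extended primal-dual algorithm

## 1. Introduction

We study the recovery of two basis images from dual-energy CT data, that is, the system

$$K(f)=g,\qquad f\in\Omega. \tag{1.1}$$

Here $f$ assigns to each pixel a vector of two material densities, and $\Omega$ is the cone of nonnegative images. The $j$-th measurement is

$$K_j(f)=\Phi_{q(j)}(P_jf),\qquad \Phi_q(p):=\ln\sum_m s_{qm}\exp(-\langle b_m,p\rangle). \tag{1.2}$$

The projection $P_jf\in\mathbb R^2$ is the integral of $f$ along ray $j$, and $q(j)\in\{L,H\}$ names the spectrum used on that ray. The weights $s_{qm}\ge0$ sum to one over the energy bins $m$, and $b_m\in(0,\infty)^2$ contains the attenuation coefficients [1].

A scan is *consistent* if every ray is measured with both spectra. One can then recover $P_jf$ ray by ray [2] and finish with a linear problem. For inconsistent scans it is common to solve

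$$\min_{f\in\Omega}\Bigl\{\tfrac12\|K(f)-g\|^2+\lambda\|\nabla f\|_1\Bigr\}. \tag{1.3}$$

Gao, Pan and Chen [6] used the convexity of each $K_j$ to derive six extended primal-dual schemes for (1.3). For a vanishing optimal dual variable they stated a local convergence theorem, with a radius independent of the data and with no rate. Their experiments shift the views of one spectrum by a small angular gap, and converge from the zero image. It is natural to ask whether the theorem can be made global, or given a useful rate.

Later guarantees with rates or global convergence need more structure. They assume full column rank or invertible projection matrices together with weak nonlinearity [4, 5], a consistent scan [4], or a single material [12]. On the negative side, Chen and Pananjady [3] proved that exact feasibility for two materials is NP-hard when the measurement vectors are arbitrary. They left open the complexity for discretized line integrals.

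In this work, we determine that complexity for nonnegative images and fixed parallel-beam scans. Under Assumptions 1 and 2 below, we obtain three results for inconsistent scans, however small the angular gap.

1. Fitting noise-free data to a certain constant relative $\ell_1$ accuracy is NP-hard (Theorem 4.2).
2. Under a mild condition on the unmatched view, the error-bound exponent can be exponentially small in a power of the grid size (Theorem 4.4). All six schemes, with $\lambda=0$ and the usual step bound, are then correspondingly slow (Theorem 5.2).
3. These schemes have no convergence radius independent of the data (Theorem 5.3). In particular, [6, Theorem 5.4] does not hold as stated.

All three are worst-case statements about sparse images, with the number of views fixed.

Section 2 fixes the setting and the results that we quote. Section 3 presents the construction and compares it with earlier reductions. The lower bounds for (1.1) are stated in section 4 and applied to the schemes in section 5. Section 6 concludes, and Appendix A contains the proofs.

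## 2. Preliminaries

The pixels are the half-open unit squares centered at the points of $\Lambda_N=\{-N,\dots,N\}^2$. A *view* $\theta\in[0,\pi)$ consists of the rays $\{y:\langle y,\nu_\theta\rangle=lh\}$, with integer $|l|\le 2N+1$, where $\nu_\theta=(\cos\theta,\sin\theta)$. Thus $P_jf$ weights each pixel by its intersection length with ray $j$.

Spectrum $q$ is measured on a finite nonempty set $\Theta_q$ of views, and the scan is consistent when $\Theta_L=\Theta_H$. We write $\|\cdot\|$ for the Euclidean norm and $[R]=\{1,\dots,R\}$.

**Assumption 1.** (Nondegenerate spectra) For each $q$, the vectors $b_m$ with $s_{qm}>0$ span $\mathbb R^2$. The gradients $\nabla\Phi_L(0)$ and $\nabla\Phi_H(0)$ are linearly independent.

**Assumption 2.** (Scan geometry) The set $\Theta_L\cup\Theta_H$ has at least three views, two of which meet at an angle of at least $\pi/3$. Moreover, $1/\sqrt2<h<1$.

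The interlaced views in [6, section 5.2] satisfy Assumption 2. So does the pitch $h\approx0.997$ of 181 equal bins covering $[-7.05,7.05]$, for pixels of side $10/128$.

The numbers $s_{qm}$, $b_m$, $h$ and $\theta/\pi$ are fixed and rational. Constants $C$ depend only on them unless stated otherwise. The input of an algorithm is $N$, in unary, together with $g$, which it may read to any number of bits.

Let $b_-$ and $b_+$ be the smallest and largest entries of the $b_m$. The vector $-\nabla\Phi_q(p)$ is a weighted mean of the $b_m$, so its entries lie in $[b_-,b_+]$. The Hessian is the corresponding covariance matrix. Hence Assumption 1 gives

$$e\ne0,\quad\langle\nabla\Phi_q(p),e\rangle=0\quad\Longrightarrow\quad e^{\mathsf T}\nabla^2\Phi_q(p)\,e>0, \tag{2.1}$$

since the last quantity is then a weighted mean of the numbers $\langle b_m,e\rangle^2$.

We use the following known results.

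**Proposition 2.1.** ([2, Theorem 1]) If the Jacobian of $(\Phi_L,\Phi_H)$ is nonsingular on a closed rectangle in $\mathbb R^2_+$, then this map is injective there.

**Proposition 2.2.** ([9]) For each matrix $P$ there is a constant $C_P$ such that $\operatorname{dist}(f,\{f'\ge0:Pf'=Pf^*\})\le C_P\|P(f-f^*)\|$ for all $f,f^*\ge0$.

**Proposition 2.3.** ([13]) There are constants $B$ and $\varepsilon_*>0$ for which the following problem is NP-hard. The input consists of disjoint sets $U_1,U_2,U_3$ of size $p$ and triples $\mathcal T\subset U_1\times U_2\times U_3$, with each element in at most $B$ triples. One must distinguish the case of $p$ disjoint triples from the case of at most $(1-\varepsilon_*)p$ disjoint triples.

## 3. The proposed construction

Throughout this section Assumptions 1 and 2 hold, and $\Theta_L\ne\Theta_H$.

### 3.1. The construction and generated tables

A *probe view* is a view used by exactly one spectrum, where that spectrum has at least one other view. A probe view always exists. Indeed, if $|\Theta_L|\ge|\Theta_H|$, then $|\Theta_L|\ge2$ and $\Theta_L\not\subset\Theta_H$.

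We list the views as $\theta_0,\dots,\theta_d$, where $d\ge2$ and $\theta_0$ is a probe view. By symmetry we assume $\theta_0\in\Theta_L$, and we write $\Phi=\Phi_L$. The views $\pi/4$ and $3\pi/4$ are called *diagonal*.

The first lemma places a $(d+1)$-way array in the pixel grid.

**Lemma 3.1.** Given $R\ge2$, one can compute, in time polynomial in $R$, an integer $N\le R^C$ and an injection $X:[R]^{d+1}\to\Lambda_N$ with the following properties. Coordinates are numbered $0,\dots,d$.

1. Pixel $X(a)$ meets exactly one ray of view $\theta_i$. Pixels $X(a)$ and $X(a')$ share this ray if and only if $a$ and $a'$ agree outside coordinate $i$.
2. The intersection length lies in $[1,\sqrt2]$ and depends only on the ray. If $\theta_i$ is not diagonal, it depends only on $i$.
3. Every other pixel meets, in length at least $\sqrt{1-h^2}$, a ray that misses all pixels $X(a)$.

*Proof.* See A.1. ∎

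Let $M\subset[R]^d$ be a set of *cells*, where $R\ge|M|+2$. For each coordinate $i$, the cells that agree outside coordinate $i$ form a *line* of $M$. A *table* is a family $x=(x_c)_{c\in M}$ of vectors in $\mathbb R^2_+$.

Give the cells distinct numbers $l_c\in\{3,\dots,|M|+2\}$. The pixels $X(1,c)$, $X(2,c)$ and $X(l_c,c)$ lie on one ray of the probe view, with a common intersection length $w_c$. For tables $x$ and $z$, let $I(x,z)$ be the image with the values

$$(x_{c,1},0)\ \text{at }X(1,c),\qquad(0,x_{c,2})\ \text{at }X(2,c),\qquad z_c/w_c\ \text{at }X(l_c,c),$$

and zero elsewhere. We call $z$ the *background*.

In the probe view, the nonzero projections of $I(x,z)$ are $z_c+w_cx_c$. In the other views, they are known multiples of the vectors

$$\Bigl(\sum_{c\in\ell}x_{c,1},\,0\Bigr),\qquad\Bigl(0,\,\sum_{c\in\ell}x_{c,2}\Bigr),\qquad z_c, \tag{3.1}$$

where $\ell$ is a line. Thus $K(I(x,z))$ is determined by $z$, the line sums of $x$, and the values $\Phi(z_c+w_cx_c)$. The next lemma shows that every approximate solution is close to an image of this form.

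**Lemma 3.2.** There is $\rho_0>0$, independent of $M$, with the following property. Let $g=K(I(x^*,z))$, where every $z_c$ and every line sum of $x^*$ has $\ell_1$ norm at most $\rho_0$. Put

$$D(x):=\sum_\ell\Bigl\|\sum_{c\in\ell}(x_c-x_c^*)\Bigr\|_1+\sum_c\bigl|\Phi(z_c+w_cx_c)-\Phi(z_c+w_cx_c^*)\bigr|.$$

Then $\|g\|_\infty\le1$, and every table $x$ satisfies

$$C^{-1}D(x)\le\|K(I(x,z))-g\|_1\le CD(x). \tag{3.2}$$

For every $f\in\Omega$, the table $x(f)$ with entries $\bigl(f_1(X(1,c)),\,f_2(X(2,c))\bigr)$ satisfies

$$\|f-I(x(f),z)\|_1+D(x(f))\le C\|K(f)-g\|_1. \tag{3.3}$$

*Proof.* See A.2. ∎

Thus (1.1) asks for a table with given line sums whose entries lie on given curves. The convexity of $\Phi$ can force the entries to the ends of these curves.

Fix a rational $z^\circ\in(0,\infty)^2$ with $\|z^\circ\|_1\le\rho_0/2$, and set

$$\kappa=\partial_1\Phi(z^\circ)/\partial_2\Phi(z^\circ),\qquad e^+=(1,0),\qquad e^-=(0,\kappa),\qquad e=e^+-e^-.$$

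Then $\langle\nabla\Phi(z^\circ),e\rangle=0$. Given $\alpha>0$ and *sizes* $\mu_c\in\{1,2\}$, a table is *binary* if $x_c\in\{\alpha\mu_ce^+,\alpha\mu_ce^-\}$ for all $c$.

**Lemma 3.3.** For every sufficiently small rational $\alpha>0$, every $M$ and all sizes, there is a background with $\|z_c-z^\circ\|\le C\alpha$, computable to any precision in polynomial time, such that:

1. $\Phi(z_c+w_cx_c)$ is the same for both binary values of $x_c$.
2. If $x^*$ is binary, then every table $x$ is within $\ell_1$ distance $C_\alpha D(x)$ of a binary table, where $C_\alpha$ is independent of $M$.

*Proof.* See A.3. ∎

### 3.2. Relationship to existing reductions

*Arbitrary measurement vectors.* The reduction in [3] starts from Partition and also forces each unknown to hold only one material. Its measurement vectors include negative unit vectors, so they are not line integrals. It uses a specially chosen spectrum and concerns exact feasibility, with no sign constraint. Here the spectra and rays are prescribed and the gap is constant, but the constraint $f\in\Omega$ of (1.3) is essential to the proof.

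*Discrete tomography.* Recovering binary lattice sets from three or more lattice directions is NP-hard [7], as is recovering integer three-way tables [10]. The passage between tables and planar images is an idea from that literature. There integrality is assumed, whereas here beam hardening produces it. Lemma 3.1 also handles non-lattice directions with exact intersection lengths.

*Other borrowed ideas.* The use of two sizes to encode matchings is in the spirit of [11]. Theorem 4.4 realizes inside a CT scan the classical repeated-squaring example for error bounds; see, for instance, [14]. The metric in the proof of Lemma 5.1 is that of [8].

## 4. Lower bounds

### 4.1. Basic result for consistent scans

For comparison, we record what the standard two-step method gives.

**Proposition 4.1.** Let Assumption 2 hold, let $\Theta_L=\Theta_H$, and suppose that the Jacobian of $(\Phi_L,\Phi_H)$ is nonsingular on $\mathbb R_+^2$. Fix $G>0$, and let $g\in K(\Omega)$ with $\|g\|_\infty\le G$. Then the solution set $\mathcal S$ of (1.1) is a polytope, and

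$$\operatorname{dist}(f,\mathcal S)\le C_{N,G}\|K(f)-g\|$$

for all $f\in\Omega$ with $\|K(f)-g\|_\infty\le1$. An image $f\in\Omega$ with $\|K(f)-g\|_1\le\varepsilon$ can be found in time polynomial in $N$ and $\log(1/\varepsilon)$.

*Proof.* See A.4. ∎

### 4.2. Results for inconsistent scans

**Theorem 4.2.** Let Assumptions 1 and 2 hold, and let $\Theta_L\ne\Theta_H$. For every $\delta>0$ there is $\varepsilon_0>0$, independent of $N$, such that the following task is NP-hard.

The input is $N$, data $g$ with $\|g\|_\infty\le1$, and an image $f^0$. It is promised that $g=K(f^*)$ for some $f^*\in\Omega$ with $\|f^0-f^*\|\le\delta\|f^*\|$. The task is to find $f\in\Omega$ with

$$\|K(f)-g\|_1\le\varepsilon_0\|g\|_1.$$

*Proof.* See A.5. ∎

Consequently, under Assumptions 1 and 2, a nonsingular ray-wise Jacobian and $\mathrm P\ne\mathrm{NP}$, bounded noise-free data can be fitted in polynomial time if and only if the scan is consistent. The hardness carries over to model (1.3).

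**Corollary 4.3.** Under the hypotheses of Theorem 4.2, for each $A\ge1$ there is $c_0>0$ such that both of the following are NP-hard for noise-free data:

1. finding $f\in\Omega$ with $\|K(f)-g\|^2\le(c_0/N)\|g\|^2$;
2. solving (1.3) to within a factor $A$ of its minimum, for $0<\lambda\le c_0/N$.

*Proof.* See A.5. ∎

The error bound of Proposition 4.1 also breaks down.

**Theorem 4.4.** Let Assumptions 1 and 2 hold, and suppose that the scan has a probe view that is not diagonal. For every $k\ge2$ there are $N\le k^C$ and data $g$ for which (1.1) has a unique solution $\hat f$, with the following property. For all small $t>0$ there is $f_t\in\Omega$ with

$$\|f_t-\hat f\|=t,\qquad\|K(f_t)-g\|\le C_k\,t^{2^k}.$$

Hence a local bound $\|f-\hat f\|\le C'\|K(f)-g\|^\gamma$ on $\Omega$ requires $\gamma\le2^{-k}$.

*Proof.* See A.6. ∎

## 5. Application to the extended primal-dual schemes

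Take $\lambda=0$ and extrapolation parameter $1$, the noise-free setting of [6]. With $f_+^0=f^0$, the six schemes read

$$\begin{aligned}
f^{n+1}&=\operatorname{Proj}_\Omega\bigl(f^n-\tau\nabla K(\tilde f^n)^{\mathsf T}u^n\bigr),\qquad f_+^{n+1}=2f^{n+1}-f^n,\\
(1+\sigma)u^{n+1}&=u^n+\sigma\bigl[K(\bar f^{n+1})+\nabla K(\bar f^{n+1})(f_+^{n+1}-\bar f^{n+1})-g\bigr],
\end{aligned} \tag{5.1}$$

where $\tilde f^n\in\{f^n,f_+^n\}$ and $\bar f^{n+1}\in\{f_+^{n+1},f^{n+1},f^n\}$. Two of them are the methods of Valkonen [15].

We start from the optimal dual value $u^0=0$ and assume the usual step bound

$$\tau\sigma C_K^2\le1,\qquad C_K:=\sup_f\|\nabla K(f)\|<\infty. \tag{5.2}$$

The next lemma says that a small initial residual limits the motion of the iterates.

**Lemma 5.1.** Let (5.2) hold, and let $f^\circ\in\Omega$. There are $\rho,C_*>0$, depending on $K,f^\circ,\tau,\sigma$, with the following property. If $\|K(f^\circ)-g\|\le\rho$, $f^0\in\Omega$, $u^0=0$, and $f^0,\dots,f^{m-1}$ lie within distance $\rho$ of $f^\circ$, then each scheme (5.1) satisfies

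$$\|K(f^m)-g\|^2+\sum_{n=1}^m\|f^n-f^{n-1}\|^2\le C_*^2\,\|K(f^0)-g\|^2.$$

*Proof.* See A.7. ∎

**Theorem 5.2.** Take an instance from Theorem 4.4, and let (5.2) hold. There is $c_1>0$ such that, for all small $t$, each scheme (5.1) started at $(f_t,0)$ satisfies

$$\|f^n-\hat f\|\ge t/2\qquad\text{for all }n\le c_1t^{\,2-2^{k+1}}.$$

In particular, no rate $O(n^{-a})$ with $a>1/(2^{k+1}-2)$ holds uniformly over initial images near $\hat f$.

*Proof.* See A.8. ∎

**Theorem 5.3.** Let Assumptions 1 and 2 hold, and let $\Theta_L\ne\Theta_H$. There is a fixed $N$ with the following property. For all steps satisfying (5.2) and every $\delta>0$, there are data for which (1.1) has a unique solution $\hat f$, with $\|\hat f\|\ge C^{-1}$, and a nonempty relatively open set $U\subset\Omega$ within distance $\delta$ of $\hat f$, such that each scheme (5.1) started in $U\times\{0\}$ satisfies

$$\inf_n\|K(f^n)-g\|>0.$$

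*Proof.* See A.9. ∎

**Remark 5.4.** For $\lambda=0$ and zero dual variables, the hypotheses of [6, Theorem 5.4] can be met with steps and an initial radius that do not depend on $g$. Theorem 5.3 therefore contradicts that statement.

Its proof uses the tangential cone inequality of [6, Lemma 5.3]. With a constant below one, that inequality makes the segment between two nearby solutions consist of solutions. In A.9 we construct data with exactly two nonnegative solutions that are arbitrarily close, so the lemma fails as well. Its derivation treats matrices acting on the image space, one for each gradient $\nabla K_j$, as a single matrix acting on the data space. The failure of the *componentwise* cone condition was observed in [4]. We refer only to the first arXiv version of [6].

## 6. Conclusion

Under Assumptions 1 and 2, one unmatched view makes nonnegative dual-energy reconstruction NP-hard to approximate. It also removes any data-independent convergence radius for the schemes (5.1) under the step bound (5.2). With a non-diagonal probe view, any locally uniform polynomial rate of these schemes must have an exponent that is exponentially small in a power of the grid size. The convexity of the components $K_j$ does not prevent these effects, and our examples are built from it.

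The examples are sparse, and their size grows quickly with the number of views. They do not address scans whose number of views grows with the resolution, and they do not conflict with the good numerical results in [6]. They show that stronger guarantees need further assumptions, for example on the image or the sampling.

## Appendix A. Theoretical proofs

### A.1. Proof of Lemma 3.1

Write $\nu_i=\nu_{\theta_i}$, and let $t_i$ be a unit vector orthogonal to $\nu_i$. Put $\gamma=\min_{m\ne i}|\langle t_m,\nu_i\rangle|>0$, and take an integer $T$ with $4(d+1)R/\gamma<T\le CR$.

Fix $\eta>0$ smaller than $h-1/\sqrt2$, $(1-h)/2$ and $1/10$. We also require $\eta<\frac12\bigl||\cos\theta_i|-|\sin\theta_i|\bigr|$ for each non-diagonal view. Let $\varepsilon=\eta/(3(d+1)RT^{d+1})$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le Q\le R^C$ such that all coordinates of the vectors $Qt_m$, and all numbers $Q\langle t_m,\nu_i\rangle/h$, are within $\varepsilon$ of integers. Applying the theorem with $\varepsilon/2$ leaves a margin, so such a $Q$ can be found by numerical search. Let $v_m\in\mathbb Z^2$ be nearest to $Qt_m$, and set

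$$X(a)=\sum_{m=0}^da_mT^{m+1}v_m,\qquad Y(a)=Q\sum_{m=0}^da_mT^{m+1}t_m.$$

Then $X(a)\in\Lambda_N$ for some $N\le R^C$. Moreover $\|X(a)-Y(a)\|<\eta/2$, and $\langle Y(a),\nu_i\rangle$ is within $\eta/3$ of $h\mathbb Z$.

*Property 1.* Both $X(a)$ and $Y(a)$ are within $\eta$ of one ray of view $\theta_i$. The other rays are farther than $h-\eta>1/\sqrt2$ from $X(a)$, so they miss the pixel.

If $a$ and $a'$ agree outside coordinate $i$, then $\langle Y(a)-Y(a'),\nu_i\rangle=0$, and the ray is the same. Otherwise let $m\ne i$ be the largest other coordinate in which they differ. Then

$$|\langle Y(a)-Y(a'),\nu_i\rangle|\ge QT^m(\gamma T-dR)>2,$$

so the rays differ. This also shows that $X$ is injective.

*Property 2.* In a non-diagonal view, a ray within $\frac12\bigl||\cos\theta_i|-|\sin\theta_i|\bigr|$ of a pixel center crosses two opposite sides. Its intersection length is then $1/\max(|\cos\theta_i|,|\sin\theta_i|)$.

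In a diagonal view, the length at offset $s$ is $\sqrt2-2|s|$. Since $\langle X(a),\nu_i\rangle\in\mathbb Z/\sqrt2$, all centers within $\eta$ of one ray have the same offset.

*Property 3.* Let $y\in\Lambda_N$. In each view the nearest ray is within $h/2$ of $y$. It therefore cuts the disk inscribed in the pixel in length at least $\sqrt{1-h^2}$. Suppose that, for every $i$, this ray meets some pixel $X(a^i)$. We must show that $y$ is in the range of $X$.

We have $|\langle y-Y(a^i),\nu_i\rangle|\le1$, and coordinate $i$ of $a^i$ may be changed freely. We make the $a^i$ equal by downward induction on the coordinate $m$. Suppose that they share the coordinates $a_l$ with $l>m$, and put

$$y'=\Bigl(y-Q\sum_{l>m}a_lT^{l+1}t_l\Bigr)\big/\bigl(QT^{m+1}\bigr).$$

For every $i$ we then have

$$|\langle y',\nu_i\rangle-a_m^i\langle t_m,\nu_i\rangle|\le(d+1)R/T<\gamma/4.$$

The case $i=m$ gives $|\langle y',\nu_m\rangle|<\gamma/4$. Expanding $y'$ in the basis $t_m,\nu_m$, we obtain $|\langle y',t_m\rangle-a_m^i|<1/2$ for all $i\ne m$. These integers $a^i_m$ therefore coincide, and we reset $a_m^m$ to their common value.

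Thus all the nearest rays meet one pixel $X(a)$, and $|\langle y-X(a),\nu_i\rangle|\le h/2+\eta<1/2$ for all $i$. Since two views meet at an angle of at least $\pi/3$, every vector $v$ satisfies $\max_i|\langle v,\nu_i\rangle|\ge\|v\|/2$. Hence $\|y-X(a)\|<1$, so $y=X(a)$. ∎

### A.2. Proof of Lemma 3.2

By Assumption 1, there is $\rho_1>0$ such that the ratios $\partial_2\Phi_q/\partial_1\Phi_q$ map the triangle $\{p\ge0:\|p\|_1\le\rho_1\}$ into disjoint compact intervals $I_L,I_H\subset(0,\infty)$. Choose $\rho_0$ with $6b_+\rho_0\le\min(b_-\rho_1,1)$.

Let $f^*=I(x^*,z)$. Its projections have $\ell_1$ norm at most $3\rho_0\le\rho_1/2$, so $\|g\|_\infty\le1$. Estimate (3.2) follows from (3.1) and the bounds $b_\pm$ on the partial derivatives of $\Phi_q$.

A pixel meets at most two rays of each view. Hence $K$ is Lipschitz from $\ell_1$ to $\ell_1$, with a constant independent of $N$. Put $r=K(f)-g$. By (3.2) and this Lipschitz bound, (3.3) follows once we show $\|f-I(x(f),z)\|_1\le C\|r\|_1$.

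*Step 1: the support.* Let $S$ be the set of the $3|M|$ pixels used by $I$. We claim that every pixel outside $S$ meets, in length at least $\sqrt{1-h^2}$, a ray that misses $S$. There are three cases.

- For pixels outside the range of $X$, this is Lemma 3.1.
- For $X(l,c)$ with $c\notin M$, use the probe view.
- For $X(l,c)\notin S$ with $c\in M$, we have $l\ge3$. At most one pixel $X(l,c')$ belongs to $S$, and then $c'\ne c$. It lies on at most one of the $d\ge2$ non-probe rays through $X(l,c)$.

On a ray missing $S$ we have $g_j=0$, so $|r_j|\ge b_-\|P_jf\|_1$. The mass of $f$ outside $S$ is therefore at most $C\|r\|_1$. Deleting this mass leaves $x(f)$ unchanged and increases $\|r\|_1$ by at most a constant factor. So we may assume that $f$ is supported on $S$.

*Step 2: one ray.* Put $\Delta_j=P_j(f-f^*)$. We claim that

$$|\Delta_{j,1}+\kappa_j\Delta_{j,2}|\le C|r_j|\qquad\text{for some }\kappa_j\in I_{q(j)}. \tag{A.1}$$

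If $\|P_jf\|_1\le\rho_1$, this follows by integrating $\nabla\Phi_{q(j)}$ from $P_jf^*$ to $P_jf$. Otherwise

$$|r_j|\ge b_-\|P_jf\|_1-3b_+\rho_0\ge\tfrac12b_-\|P_jf\|_1\ge\tfrac13b_-\|\Delta_j\|_1,$$

and any $\kappa_j\in I_{q(j)}$ works.

*Step 3: comparing the spectra.* Fix one view in $\Theta_L\setminus\{\theta_0\}$ and one in $\Theta_H$; they may coincide. A background pixel is the only pixel of $S$ on its rays $j,j'$ in these views. Since $I_L$ and $I_H$ are disjoint, (A.1) bounds $f-f^*$ at that pixel by $C(|r_j|+|r_{j'}|)$.

Next, each of the two views partitions the pixels $X(1,c)$ among rays containing no other pixels of $S$. On these rays $f^*$ has none of the second material, so $\Delta_{j,2}\ge0$. Let $E\in\mathbb R^2$ be the sum of $f-f^*$ over the pixels $X(1,c)$. Summing (A.1) over each view gives

$$|E_1+\kappa_LE_2|+|E_1+\kappa_HE_2|\le C\|r\|_1.$$

Here $\kappa_q\in I_q$, because it is a mean of the $\kappa_j$ with the nonnegative weights $\Delta_{j,2}$. Hence $E_2\le C\|r\|_1$. The number $E_2$ is exactly the mass of the second material on these pixels.

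After dividing (A.1) by $\kappa_j$, the same argument bounds the mass of the first material on the pixels $X(2,c)$. These bounds together control $f-I(x(f),z)$. ∎

### A.3. Proof of Lemma 3.3

Define

$$F(\zeta,s)=\int_0^1\bigl\langle\nabla\Phi\bigl(z^\circ+\zeta e+s(e^-+te)\bigr),e\bigr\rangle\,dt.$$

Then $sF(\zeta,s)=\Phi(z^\circ+\zeta e+se^+)-\Phi(z^\circ+\zeta e+se^-)$. We have $F(0,0)=0$, and $\partial_\zeta F(0,0)>0$ by (2.1).

The implicit function theorem gives a root $\zeta(s)=O(s)$. It can be computed by bisection, since $\partial_\zeta F\ge C^{-1}$ near the origin. The choice $z_c=z^\circ+\zeta(\alpha\mu_cw_c)e$ proves part 1.

For part 2, let $E_c$ be the pair of binary values at $c$, and put

$$\psi_c(y)=\Phi(z_c+w_cy)-\Phi(z_c+w_cx_c^*),\qquad\lambda_c(y)=y_1+y_2/\kappa-\alpha\mu_c.$$

Both functions vanish on $E_c$. Write $x_c=t_c\bar x_c$, where $t_c\ge0$ and $\bar x_c$ is on the segment joining the two points of $E_c$.

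For small $\alpha$, (2.1) makes $\psi_c$ strongly convex on that segment. Hence $\psi_c(\bar x_c)\le-C_\alpha^{-1}\operatorname{dist}(\bar x_c,E_c)$.

Also $x_c-\bar x_c=(t_c-1)\bar x_c$ and $\lambda_c(x_c)=(t_c-1)\alpha\mu_c$. Since $\bar x_c\ge0$, it follows that

$$\|x_c-\bar x_c\|_1\le C|\lambda_c(x_c)|,\qquad\psi_c(x_c)-\psi_c(\bar x_c)=-\omega_c\lambda_c(x_c)$$

for some $\omega_c\in[C^{-1},C]$. Therefore

$$\lambda_c(x_c)+C_\alpha^{-1}\operatorname{dist}(\bar x_c,E_c)\le C|\psi_c(x_c)|. \tag{A.2}$$

The lines in one direction partition $M$, and $\lambda_c(x_c^*)=0$. Hence $|\sum_c\lambda_c(x_c)|\le CD(x)$. Summing (A.2) now gives $\sum_c\operatorname{dist}(\bar x_c,E_c)\le C_\alpha D(x)$.

Inequality (A.2) also bounds the sum of the positive parts of the $\lambda_c(x_c)$ by $CD(x)$. So $\sum_c|\lambda_c(x_c)|\le CD(x)$, and thus $\|x-\bar x\|_1\le CD(x)$. ∎

### A.4. Proof of Proposition 4.1

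Let $g=K(f^*)$. All projections in question lie in the square $[0,(G+1)/b_-]^2$. By Proposition 2.1, nonsingularity of the Jacobian and compactness, $(\Phi_L,\Phi_H)$ is bi-Lipschitz there. Thus $\mathcal S=\{f\ge0:Pf=Pf^*\}$, and Proposition 2.2 gives the error bound. Each pixel meets a ray in length at least $\sqrt{1-h^2}$, so the entries of all solutions are bounded by a constant $C_G$.

To compute $P_jf^*$, repeatedly divide the square into four. Discard each piece whose center has a residual larger than a suitable constant times the side length. By the bi-Lipschitz property, boundedly many pieces survive at each level.

This gives a rational $\tilde p$ within $\varepsilon'$ of $Pf^*$, in time polynomial in $N$ and $\log(1/\varepsilon')$. For a sufficiently accurate rounding $\tilde P$ of $P$, the linear program

$$0\le f\le C_G,\qquad\|\tilde Pf-\tilde p\|_\infty\le2\varepsilon'$$

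is feasible. Each of its solutions has $\ell_1$ residual at most $CN\varepsilon'$. ∎

### A.5. Proofs of Theorem 4.2 and Corollary 4.3

Take an instance of Proposition 2.3. We may assume that every element is in some triple. After numbering the triples and elements, let

$$M=\{(t,v,\omega):t\in\mathcal T,\ v\in t,\ \omega\in\{1,2\}^{d-2}\}.$$

Then $p\le|M|\le Cp$. A cell with $v\in U_1$ has size $2$ and sign $-(-1)^{\sum\omega_i}$. Every other cell has size $1$ and sign $(-1)^{\sum\omega_i}$. In a binary table, a cell of sign $\pm$ is *on* if its value is $\alpha\mu_ce^\pm$, and *off* otherwise. Take $z$ from Lemma 3.3.

*The data.* Suppose that there is a perfect matching. Let $x^*$ be the binary table in which exactly the cells of its triples are on. There are three kinds of lines.

- Along a *triple line*, $v$ varies, and the sum is $2\alpha(e^++e^-)$. A binary table has this sum exactly when the three cells are all on or all off.
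- Along an *element line*, $t$ varies. Its cells have equal sizes and signs, and exactly one is on. A binary table has the same sum exactly when one cell is on.
- Along any other line, there are two cells with the same state and opposite signs. The sum is $\alpha\mu_c(e^++e^-)$.

None of these sums depends on the matching. By Lemma 3.3, neither do the probe values. Hence $g=K(f^*)$, where $f^*=I(x^*,z)$, is given by formulas that can be evaluated in polynomial time without knowing a matching.

Fix $\alpha$ small enough that Lemma 3.2 applies and that $\|I(0,z)-f^*\|\le C\alpha\|f^*\|\le\frac\delta2\|f^*\|$. Let $f^0$ be a rational approximation of $I(0,z)$. Note that $C^{-1}p\le\|g\|_1\le Cp$.

*Decoding.* Let $f\in\Omega$ satisfy $\|K(f)-g\|_1\le\varepsilon_0\|g\|_1$. Round $x(f)$ to a binary table $x'$ by comparing each first component with $\alpha\mu_c/2$. Lemmas 3.2 and 3.3 give

$$\|x'-x(f)\|_1+D(x(f))\le C_\alpha\varepsilon_0p.$$

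A wrong line sum of $x'$ is wrong by at least $\alpha\min(1,\kappa)$. So at most $C_\alpha\varepsilon_0p$ line sums are wrong.

In the slice $\omega=(1,\dots,1)$, keep each triple whose three cells are on and whose three element lines have correct sums. The kept triples are disjoint. An element of $U_1$ can be uncovered only if one of the following lines is wrong: its own line, the line of a triple containing it, or the line of an element of such a triple. Each wrong line accounts for at most $B$ elements of $U_1$. For small $\varepsilon_0$, we thus keep more than $(1-\varepsilon_*)p$ triples.

Now suppose that a polynomial-time algorithm for the task exists. On an arbitrary instance, run it for its time bound on the input given by the same formulas, and decode its output. Decoding always yields disjoint triples, and it yields more than $(1-\varepsilon_*)p$ of them if a perfect matching exists. This solves the problem in Proposition 2.3 and proves Theorem 4.2.

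*The corollary.* There are at most $CN$ measurements, so $r=K(f)-g$ satisfies $\|r\|_1\le C\sqrt N\|r\|$. In part 1 this gives $\|r\|_1\le C\sqrt{c_0}\|g\|_1$.

In part 2, the objective at $f^*$ is at most $C\lambda p$. Hence $\|r\|^2\le CA\lambda p$, and $\|r\|_1\le C\sqrt{Ac_0p}$. For small $c_0$, both bounds are at most $\varepsilon_0\|g\|_1$. ∎

### A.6. Proof of Theorem 4.4

Use a non-diagonal probe view, so that $w_c=w$ for all $c$.

*Two curves.* Put $z^{(0)}=z^\circ$ and $z^{(1)}=z^\circ+\zeta e$, with a small $\zeta\ne0$. By (2.1), the gradients of $\Phi$ at these points are independent. With indices taken modulo 2, define

$$\psi_i(y)=\Phi(z^{(i)}+wy)-\Phi(z^{(i)}),\qquad\Gamma_i=\{y\in\mathbb R^2:\psi_i(y)=0\}.$$

The smooth curves $\Gamma_0$ and $\Gamma_1$ cross transversally at the origin. For a small fixed $\alpha>0$ they have two properties.

**(a)** If points of the same curve $\Gamma_i$ sum to zero, they all vanish. Indeed, convexity gives $\langle\nabla\psi_i(0),y\rangle\le0$ on $\Gamma_i$, so equality holds for each of the points. By (2.1) and convexity, $\psi_i$ is positive on the tangent line except at the origin.

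**(b)** If $y\in\Gamma_0$ and $y'\in\Gamma_1$ have all entries at least $-\alpha$, and $y+y'=0$, then both vanish. Indeed, $\|y\|_\infty\le\alpha$, and the map $y\mapsto(\psi_0(y),\psi_1(-y))$ is injective near the origin.

*The instance.* Let

$$M_i=\{2i-1,2i,2i+1\}^d,\qquad M=\bigcup_{i=1}^kM_i,\qquad o_i=(2i+1,\dots,2i+1).$$

Consecutive blocks share only the corner $o_i$. A line meeting two blocks passes through their common corner.

Since $d\ge2$, we can choose signs $\epsilon_1,\dots,\epsilon_d$ with $\sum_j\epsilon_j\equiv2\pmod3$. The *type* of $c$ in $M_i$ is $\sum_j\epsilon_j(2i+1-c_j)\bmod3$. Each line of $M_i$ has one cell of each type. In $M_i$, the corner $o_i$ has type 0 and $o_{i-1}$ has type 1.

Give $c\in M_i\setminus\{o_{i-1}\}$ the *label* $s(c)=i+1$ if $c$ has type 0 and $c\ne o_i$. Give it the label $s(c)=i$ otherwise, and put $s(o_0)=1$. Set

$$x_c^*=(\alpha,\alpha),\qquad z_c=z^{(s(c))}-wx_c^*,\qquad\hat f=I(x^*,z),\qquad g=K(\hat f).$$

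We have $|M|\le3^dk$, so $N\le k^C$. Lines have at most five cells, so Lemma 3.2 applies for small $\alpha$. The solutions of (1.1) are therefore the images $I(x^*+y,z)$ for which $y$ has zero line sums, $y_c\in\Gamma_{s(c)}$, and all entries of $y$ are at least $-\alpha$.

*Uniqueness.* We use downward induction on $i$. Suppose that such a $y$ vanishes outside $M_1\cup\dots\cup M_i$. Then $y$ sums to zero over every three-cell line of $M_i$ that avoids $o_{i-1}$.

The lines through $o_i$ avoid $o_{i-1}$, and all their cells in $M_i$ have label $i$. By (a), $y$ vanishes on them. By (a) and (b), if a line of $M_i$ avoids $o_{i-1}$ and has one vanishing cell, then its other two cells vanish too.

Every $c\in M_i\setminus\{o_{i-1}\}$ can be reached from $o_i$ along such lines. To see this, choose $j$ with $c_j\ne2i-1$, set coordinate $j$ first, and then set the others. Hence $y$ vanishes on $M_i\setminus\{o_{i-1}\}$, which completes the induction step. Finally, a line sum through $o_0$ gives $y_{o_0}=0$.

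*Near-solutions.* By transversality, the maps $\Gamma_i\times\Gamma_{i+1}\to\mathbb R^2$ given by $(a,b)\mapsto a\pm b$ are local diffeomorphisms at the origin. Start from a small $a_1\in\Gamma_1$.

Given $a_i\in\Gamma_i$, choose $a_i'\in\Gamma_i$ and $a_i''\in\Gamma_{i+1}$, both of size $O(\|a_i\|)$, with $a_i+a_i'+a_i''=0$. Then

$$\langle\nabla\psi_i(0),a_i''\rangle=-\langle\nabla\psi_i(0),a_i+a_i'\rangle=O(\|a_i\|^2).$$

Transversality gives $a_i''=O(\|a_i\|^2)$. Next choose $a_{i+1}\in\Gamma_{i+1}$, of size $O(\|a_i''\|)$, with $a_i''+a_{i+1}\in\Gamma_i$. By induction, $\|a_k''\|\le C_k\|a_1\|^{2^k}$.

Let $y^{(i)}$ take the values $a_i,a_i',a_i''$ on the cells of types $1,2,0$ in $M_i$, and vanish elsewhere. Then $y=\sum_iy^{(i)}$ has zero line sums. By construction, $y_c\in\Gamma_{s(c)}$ for every $c\ne o_k$, while $y_{o_k}=a_k''$.

For small $a_1$, the image $f=I(x^*+y,z)$ lies in $\Omega$. By (3.2),

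$$\|K(f)-g\|\le C\|a_k''\|\le C_k\|a_1\|^{2^k}.$$

The distance $\|f-\hat f\|=\|y\|$ is at least $\|a_1\|$. It is continuous in $a_1$ and vanishes at $a_1=0$, so it takes every small value $t$. ∎

### A.7. Proof of Lemma 5.1

In this proof, constants depend on $K,f^\circ,\tau,\sigma$, but not on $m$ or $\rho\le1$. Put

$$J=\nabla K(f^\circ),\quad J_n=\nabla K(\tilde f^n),\quad r^n=K(f^n)-g,\quad\xi_n=f^n-f^{n-1},\quad\eta_n=u^n-u^{n-1},$$

with $\xi_0=0$. Since $u^0=0$, we have $\xi_1=0$, $r^1=r^0$ and $\eta_1=\sigma r^0/(1+\sigma)$.

For $n<m$, the vector $u^n$ is a convex combination of $u^{n-1}$ and a vector of size $O(\rho)$. Hence $u^n=O(\rho)$. This gives $\xi_m=O(\rho)$, so every point used up to step $m$ is within $O(\rho)$ of $f^\circ$.

*The dual step.* For each choice of $\bar f^n$, Taylor's formula gives

$$\eta_n/\sigma+u^n=r^n+J\xi_n+O(\rho\|\xi_n\|),\qquad1\le n\le m. \tag{A.3}$$

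Also $r^{n+1}-r^n=J\xi_{n+1}+O(\rho\|\xi_{n+1}\|)$. Taking differences, for $1\le n<m$ we obtain

$$(\eta_{n+1}-\eta_n)/\sigma+\eta_{n+1}=J(2\xi_{n+1}-\xi_n)+O\bigl(\rho(\|\xi_{n+1}\|+\|\xi_n\|)\bigr). \tag{A.4}$$

*The primal step.* The vector $-\xi_{n+1}/\tau-J_n^{\mathsf T}u^n$ is normal to $\Omega$ at $f^{n+1}$. Moreover,

$$J_n^{\mathsf T}u^n-J_{n-1}^{\mathsf T}u^{n-1}=J^{\mathsf T}\eta_n+(J_n-J)^{\mathsf T}\eta_n+(J_n-J_{n-1})^{\mathsf T}u^{n-1}.$$

Monotonicity of the normal cone therefore gives

$$\langle(\xi_{n+1}-\xi_n)/\tau+J^{\mathsf T}\eta_n,\,\xi_{n+1}\rangle\le C\rho\bigl(\|\eta_n\|+\|\xi_n\|+\|\xi_{n-1}\|\bigr)\|\xi_{n+1}\|. \tag{A.5}$$

*Bounding the increments.* Let $S_\xi$, $S_\eta$ and $S_J$ be the sums of $\|\xi_n\|^2$, $\|\eta_n\|^2$ and $\|J\xi_n\|^2$ over $1\le n\le m$. Put $\beta_n=(\xi_n,\eta_n)$ and

$$W=\begin{bmatrix}\tau^{-1}\mathrm{Id}&-J^{\mathsf T}\\-J&\sigma^{-1}\mathrm{Id}\end{bmatrix}.$$

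This matrix is positive semidefinite by (5.2). Add (A.5) to the inner product of (A.4) with $\eta_{n+1}$, and sum over $n$. The result is

$$\sum_{n=1}^{m-1}\Bigl(\langle W(\beta_{n+1}-\beta_n),\beta_{n+1}\rangle+\|\eta_{n+1}\|^2\Bigr)\le C\rho(S_\xi+S_\eta).$$

Each inner product is at least $\frac12(\|\beta_{n+1}\|_W^2-\|\beta_n\|_W^2)$, and these terms telescope. For small $\rho$ we get $S_\eta\le C\|r^0\|^2+C\rho S_\xi$.

The triangle inequality in (A.4) gives $2S_J^{1/2}\le S_J^{1/2}+CS_\eta^{1/2}+C\rho S_\xi^{1/2}$. Consequently,

$$S_\eta+S_J\le C\|r^0\|^2+C\rho S_\xi. \tag{A.6}$$

*Descent.* Since $f^n\in\Omega$, the projection satisfies $\|\xi_{n+1}\|^2/\tau\le-\langle u^n,J_n\xi_{n+1}\rangle$. We have

$$J_n\xi_{n+1}=r^{n+1}-r^n+O(\|\xi_{n+1}\|^2+\|\xi_n\|^2).$$

Using $u^n=O(\rho)$, we obtain

$$\begin{aligned}
\frac{\|\xi_{n+1}\|^2}{\tau}\le{}&\tfrac12\bigl(\|r^n\|^2-\|r^{n+1}\|^2+\|r^{n+1}-r^n\|^2\bigr)\\
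&-\langle u^n-r^n,r^{n+1}-r^n\rangle+C\rho\bigl(\|\xi_{n+1}\|^2+\|\xi_n\|^2\bigr).
\end{aligned}$$

Sum over $1\le n<m$, and estimate $u^n-r^n$ by (A.3). This gives

$$S_\xi/\tau+\tfrac12\|r^m\|^2\le\tfrac12\|r^0\|^2+C(S_\eta+S_J+\rho S_\xi).$$

Insert (A.6), and take $\rho$ small enough to absorb the term $C\rho S_\xi$. ∎

### A.8. Proof of Theorem 5.2

Apply Lemma 5.1 with $f^\circ=\hat f$, and let $t\le\rho/2$. If $f^0,\dots,f^{n-1}$ are within $t/2$ of $f_t$, then the lemma and the Cauchy–Schwarz inequality give

$$\|f^n-f_t\|\le\sqrt n\,C_*C_k\,t^{2^k}.$$

This is at most $t/2$ whenever $n\le(2C_*C_k)^{-2}t^{2-2^{k+1}}$. The first claim follows by induction. The second follows by taking the largest such $n$ and letting $t\to0$. ∎

### A.9. Proof of Theorem 5.3

*Two solutions.* Take $M=\{1,2\}^d$ with all sizes equal to 1, and take $z$ from Lemma 3.3. This fixes $N$. Let $x^*$ and $x^\circ$ be the two binary checkerboard tables, and put

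$$f^*=I(x^*,z),\qquad f^\circ=I(x^\circ,z),\qquad g^\circ=K(f^*)=K(f^\circ).$$

The checkerboards are the only binary tables with these line sums. By Lemmas 3.2 and 3.3, $f^*$ and $f^\circ$ are the only nonnegative solutions for $g^\circ$. Choose $\alpha$ so small that $\|f^*-f^\circ\|<\delta/2$.

*Removing one of them.* For small $\varepsilon>0$, define

$$z_c'=z_c+\varepsilon w_cx_c^*,\qquad\hat f=I((1-\varepsilon)x^*,z'),\qquad g=K(\hat f).$$

The background gives $\|\hat f\|\ge C^{-1}$. By Lemma 3.2, every solution for $g$ has the form $I(x,z')$, where the table $x+\varepsilon x^*$ has the line sums and probe values of $x^*$ for the background $z$. Hence $x+\varepsilon x^*\in\{x^*,x^\circ\}$. Since $x^\circ-\varepsilon x^*$ has negative entries, $\hat f$ is the only solution. As $\varepsilon\to0$, we have $\hat f\to f^*$ and $g\to g^\circ$.

*The trap.* Take $\rho$ and $C_*$ from Lemma 5.1 at $f^\circ$, and decrease $\rho$ so that $\rho\le\|f^*-f^\circ\|/2$. By compactness,

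$$m_0:=\min\bigl\{\|K(f)-g^\circ\|:f\in\Omega,\ \rho/2\le\|f-f^\circ\|\le\rho\bigr\}>0.$$

Let $U=\{f\in\Omega:\|f-f^\circ\|<\varepsilon\}$. Choose $\varepsilon<\rho/2$ so small that $U$ lies within $\delta$ of $\hat f$, that $\|\hat f-f^\circ\|>\rho$, and that

$$\|g-g^\circ\|<\min(\rho,m_0/2),\qquad C_*\sup_{f\in U}\|K(f)-g\|<\min(\rho/2,m_0/2).$$

Let $f^0\in U$, and suppose that $f^0,\dots,f^{n-1}$ lie within $\rho/2$ of $f^\circ$. By Lemma 5.1, $\|f^n-f^{n-1}\|<\rho/2$ and $\|K(f^n)-g^\circ\|<m_0$. By the definition of $m_0$, the point $f^n$ also lies within $\rho/2$ of $f^\circ$.

All iterates therefore remain in a compact subset of $\Omega$ that does not contain $\hat f$. The residual $\|K(f)-g\|$ has a positive minimum on that set. ∎
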